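# Metric entropy of joint Fourier ratio classes on $\mathbb Z_N$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the metric entropy of the class of signals on $\mathbb Z_N$ whose Fourier ratio is bounded both in frequency and in time. Suppose that $FR(f)\le r$ and $FR(\widehat f)\le s$, and put $K=rs/\sqrt N$. For every $N$, every $K\ge4$, and every fixed covering scale below $1/2$, the entropy has order $K^2\log(eN/K^2)$.

The standard covering argument loses a second logarithm, and on $\mathbb Z_2^n$ this loss is unavoidable. We remove it on cyclic groups. As a consequence, the signals within a factor $K$ of equality in the uncertainty principle have the same order of entropy as those with $FR(f)\le K$.

## 1. Introduction

Write $e(x)=e^{2\pi ix}$. The Fourier transform and the Fourier ratio of a nonzero signal $f:\mathbb Z_N\to\mathbb C$ are
$$
\widehat f(\xi)=N^{-1/2}\sum_x e(-x\xi/N)f(x),\qquad FR(f)=\frac{\|\widehat f\|_1}{\|\widehat f\|_2}.
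$$
The ratio was developed as a measure of complexity in [1, 4]. Iosevich, Hovhannisyan, Keyshams and Vagharshakyan [10] proved that the unit signals with $FR(f)$ of order $r$ have metric entropy of order $r^2\log(eN/r^2)$ at small fixed scales.

A signal also has a second ratio, $FR(\widehat f)=\|f\|_1/\|f\|_2$, which measures its concentration in time. How many signals remain when both ratios are restricted? For $1\le r,s\le\sqrt N$, consider
$$
J(r,s)=\{f:\ \|f\|_2=1,\ FR(f)\le r,\ FR(\widehat f)\le s\},\qquad K=\frac{rs}{\sqrt N}.
$$
The uncertainty principle $\|f\|_2^2\le\|f\|_1\|f\|_\infty\le N^{-1/2}\|f\|_1\|\widehat f\|_1$ shows that this class is empty unless $K\ge1$. Let $N_\epsilon$ denote the least size of an $\epsilon$-net in $\ell^2$ with centers in the class. Our main result, Theorem 4.1, gives
$$
cK^2\log\frac{eN}{K^2}\le\log N_\epsilon(J(r,s))\le C\epsilon^{-C}K^2\log\frac{eN}{K^2}\tag{1.1}
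$$
for $K\ge4$ and $0<\epsilon<1/2$. At $s=\sqrt N$ the second restriction is vacuous, and (1.1) recovers the dependence on $r$ and $N$ found in [10].

The quantity $K^2$ is a time–bandwidth product. Its role for known time and frequency supports is classical [6]. For unknown supports, an estimate with an extra logarithm is routine. Maurey's empirical method, used as in [12], approximates $\widehat f$ uniformly within $\epsilon^2/(4r)$ by $C\epsilon^{-4}K^2\log N$ characters. Since $\|f-g\|_2^2\le2r\|\widehat f-\widehat g\|_\infty$ on $J(r,s)$, this gives
$$
\log N_\epsilon(J(r,s))\le C\epsilon^{-4}K^2\log^2N.\tag{1.2}
$$
Burstein, Iosevich and Krause [3] recently refined this type of counting by entropic descent. They obtained uniform sampling of $\{FR(f)\le r\}$ from $O(r^2\log(2r)\log(eN/r^2))$ points. Their method, like (1.2), applies to every unitary matrix with entries of equal modulus.

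No argument of that generality can prove (1.1). In $\mathbb Z_2^n$, with $n$ even and $N=2^n$, there are at least $2^{n^2/4}$ subgroups of size $\sqrt N$. Their normalized indicators are $1$-separated and have $r=s=N^{1/4}$, so (1.2) is attained with $K=1$. The same family of subgroups underlies the sampling lower bound in [2]. The contribution of this paper is to remove the second logarithm on every cyclic group, for all $r$ and $s$.

The proof searches for the large frequencies of $f$ in logarithmically many rounds, each of which may use only $O(K^2)$ bits. The key step is Lemma 3.3. It locates the peaks of an exponential sum with $k$ terms and no popular sums or differences using about $k$ bits, rather than $k\log N$. Popular sums and differences are removed in Lemma 3.6. Together these lemmas settle the case in which $K$ exceeds a power of $\log N$. Smaller $K$ is treated in Lemma 3.7 using theorems of Reiher–Schoen [11] and Sanders [13]. There we use the fact that a cyclic group has few coset progressions.

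Several devices are borrowed. Restriction to random progressions comes from sparse Fourier algorithms [9], and the reweighting in Lemma 3.5 is boosting [7]. Reconstruction from a short record follows the container method [8].

## 2. Definitions

Throughout, $N\ge2$, and $c,C$ denote positive absolute constants that may change. Norms on $\mathbb Z_N$ use counting measure, and norms on $\mathbb T^4$ use Haar probability measure. For a finite subset $T$ of an abelian group, put
$$
R_T^\pm(h)=\#\{(x,x')\in T^2:x\pm x'=h\},\qquad \mathsf E(T)=\sum_hR_T^-(h)^2.
$$

**Correlation.** Given real parameters $t,\omega\in[1,N]$, write
$$
L=t\omega/N,\qquad \ell=\log(eN/L).
$$
For $T,\Omega\subset\mathbb Z_N$ with $|T|\le t$ and $|\Omega|\le\omega$, define
$$
\Delta(T,\Omega)=\frac1{\sqrt{Nt\omega}}\max_{T'\subset T,\ \Omega'\subset\Omega}\Big|\sum_{x\in T',\,\xi\in\Omega'}e(-x\xi/N)\Big|.
$$
This quantity is monotone and subadditive in each set, and the roles of $(T,t)$ and $(\Omega,\omega)$ are symmetric. The triangle inequality, Parseval's identity and Hölder's inequality give
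$$
\Delta^2\le L,\qquad \Delta^2\le\frac{|T||\Omega|}{t\omega},\qquad \mathsf E(T)\ge\frac{\Delta^4t^3}{L}.\tag{2.1}
$$
A function with values in $[0,1]$ is an average of indicators. Splitting into positive and negative real and imaginary parts therefore gives
$$
\sum_{\xi\in\Omega}|\widehat u(\xi)|\le16\,\Delta(T,\Omega)\sqrt{t\omega}\qquad\text{whenever }|u|\le1_T.\tag{2.2}
$$

Suppose that $\Delta(T,\Omega)\ge\delta$, where always $0<\delta\le1/2$. Take maximizing subsets and discard the frequencies with small coefficients. Keeping the same names, we obtain
$$
|T|\ge\delta^2t,\qquad|\Omega|\ge\frac{\delta^2\omega}4,\qquad|\widehat{1_T}|\ge\frac\delta2\sqrt{t/\omega}\ \text{ on }\Omega.\tag{2.3}
$$
We call this *trimming*. For a trimmed pair, (2.2) yields
$$
\Delta(T,\Omega\cap B)\ge\frac{\delta|\Omega\cap B|}{32\omega}\qquad\text{for every }B.\tag{2.4}
$$

**Cost.** An object can be *guessed at cost $H$* if some random choice produces an object with the required properties with probability at least $e^{-H}$. The law of this choice may depend on numerical parameters and on earlier guesses, which we call *known*. It may not depend on the unknown sets or signal. Costs of successive guesses add, and choosing among $M$ known alternatives costs $\log M$.

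We write $X\lesssim Y$ for $X\le\delta^{-C}Y$. Thus $\Delta\ge\delta$ implies $L\gtrsim1$. To *localize $\Omega$ with slack $b$* is to guess a set $B$ such that
$$
|B|\lesssim b\omega,\qquad\Delta(T,\Omega\cap B)\gtrsim1.
$$
After trimming, it suffices by (2.4) to replace the second condition by $|\Omega\cap B|\gtrsim\omega$. Localization of $T$ is defined symmetrically. After a localization we may replace $\Omega$ by $\Omega\cap B$ and $\delta$ by a fixed power of $\delta$. Doing so a bounded number of times does not affect the meaning of $\lesssim$.

**Popular sums and differences.** Let $0<\tau<1$ and $m,k\ge1$. A set $T\subset\mathbb Z_N$ with $|T|\le t$ is *$(\tau,m)$-diffuse* if, for both signs,
$$
\sum_{h:\,R_T^\pm(h)\ge\tau t}R_T^\pm(h)\le t^2/m.
$$
A set $U\subset\mathbb Z^4$ is *$(k,\tau)$-thin* if $|U|\le k$ and all values $R_U^\pm(h)$ other than $R_U^-(0)$ are at most $\tau k$. Both properties pass to subsets. If $U$ is thin and nonempty, then $\tau k\ge1$. With $k$ understood, put
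$$
F_U(\theta)=k^{-1/2}\sum_{x\in U}e(x\cdot\theta),\qquad\theta\in\mathbb T^4.
$$

## 3. Auxiliary results

We begin with a local form of the empirical method.

**Lemma 3.1.** *Suppose that $\Delta(T,\Omega)\ge\delta$, and that $T\subset A$ and $\Omega\subset B$ for known sets with $|A|\lesssim at$ and $|B|\lesssim b\omega$, where $a,b\ge1$. Then $\Omega$ can be localized with slack $1$ at cost $\lesssim L\log(2a)\log(2b)$.*

*Proof.* We may assume $|A|\le at$ and $|B|\le b\omega$. Trim the pair, and put
$$
\mu(\xi)=|T|^{-1}\sum_{x\in T}e(-x\xi/N),\qquad\sigma=\delta/(2\sqrt L).
$$
Then $|\mu|\ge\sigma$ on $\Omega$. By Parseval, $|\mu|\ge\sigma/4$ at no more than $64\delta^{-4}\omega$ points.

Draw $M=\lceil C\sigma^{-2}\log(2b)\rceil$ independent uniform points of $A$, and let $\widetilde\mu$ be the average of the corresponding characters. With probability at least $(\delta^2/a)^M$, all the points lie in $T$. Conditional on this event, Hoeffding's inequality gives
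$$
\mathbb P\big(|\widetilde\mu(\xi)-\mu(\xi)|>\sigma/4\big)\le1/(100b)
$$
for each $\xi$. With conditional probability at least $1/2$, the set $\{\xi\in B:|\widetilde\mu(\xi)|\ge\sigma/2\}$ therefore has size $\lesssim\omega$ and contains half of $\Omega$. ∎

The next lemma shows that small samples of a thin set predict the large coefficients of a cubic expression.

**Lemma 3.2.** *Let $0<p\le1/10$, let $U$ be nonempty and $(k,p^6)$-thin, and let $\rho$ be the indicator of a measurable subset of $\mathbb T^4$. Suppose that $V_1,V_2,V_3\subset U$ satisfy $\|\rho F_{V_i}\|_6\le1/p$. There are sets $S_0,\dots,S_3\subset U$, each of size at most $Cpk$, such that*
$$
Y=\{x\in\mathbb Z^4:|(\rho F_{S_1}F_{S_2}\overline{F_{S_3}})^\wedge(x)|\ge p^3k^{-1/2}\}
$$
*has size at most $Cp^{-6}k$, and*
$$
\{x\in U:|(\rho F_{V_1}F_{V_2}\overline{F_{V_3}})^\wedge(x)|\ge5k^{-1/2}\}\subset Y\cup S_0\cup\dots\cup S_3.
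$$

*Proof.* For $i=1,2,3$, form $S_i$ by retaining each point of $V_i$ independently with probability $p$. Write $F_i=F_{V_i}$, $G_i=p^{-1}F_{S_i}$ and
$$
D_i=G_i-F_i=k^{-1/2}\sum_{y\in V_i}\zeta_{i,y}\,e(y\cdot\theta).
$$
The $\zeta_{i,y}$ are independent and centered, with modulus and variance at most $1/p$. Hoeffding's inequality gives $\mathbb E\|D_i\|_6^6\le Cp^{-6}$, so $\mathbb E\|\rho G_i\|_6^6\le Cp^{-6}$. Hence $\mathbb E|Y|\le Cp^{-6}k$ by Parseval and Hölder.

We have
$$
\rho G_1G_2\overline{G_3}-\rho F_1F_2\overline{F_3}=W_1D_1+W_2D_2+W_3\overline{D_3},
$$
where $W_1=\rho F_2\overline{F_3}$, $W_2=\rho G_1\overline{F_3}$ and $W_3=\rho G_1G_2$. Each $W_i$ is independent of $D_i$, and $\mathbb E\|W_i\|_2^2\le Cp^{-4}$. The coefficient of the $i$th term at $x$ is
$$
k^{-1/2}\sum_{y\in V_i}\zeta_{i,y}\widehat{W_i}(x\mp y),
$$
with the minus sign for $i=1,2$ and the plus sign for $i=3$.

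Let $a_i(x)$ be this expression, with the term $y=x$ omitted when $i=1,2$. Thinness gives
$$
\mathbb E\sum_{x\in U}|a_i(x)|^2\le\frac{p^6k}{pk}\,\mathbb E\|W_i\|_2^2\le Cp.
$$
Thus $S_0=\{x\in U:\sum_i|a_i(x)|>k^{-1/2}\}$ has expected size at most $Cpk$.

To control the omitted terms, note that $|\widehat{W_1}(0)|\le1$. Also, $\widehat{W_2}(0)$ has mean of modulus at most $1$ and variance at most $1/(pk)\le p^5$. By Markov's inequality, some outcome satisfies all the required size bounds and $|\widehat{W_2}(0)|\le2$.

For $x\notin S_1\cup S_2$, the omitted terms then total at most $3k^{-1/2}$. If also $x\in U\setminus S_0$, the coefficients of $\rho G_1G_2\overline{G_3}$ and $\rho F_1F_2\overline{F_3}$ at $x$ differ by at most $4k^{-1/2}$. This proves the inclusion. ∎

We now apply this prediction at several levels. A point moves to a lower level when it has been placed on a shorter list. It is then cheaper to name, and can be sampled at a higher rate.

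**Lemma 3.3 (Locating peaks).** *Let $0<\gamma<1$ and let $\Gamma\subset\mathbb Z^4$ have $n$ points. There is a family of at most*
$$
\exp\Big(C_\gamma k\big(1+\tau^{1/90}\log(2+n/k)\big)\Big)
$$
*subsets of $\mathbb T^4$, each of measure at most $\gamma$, with the following property. For every $(k,\tau)$-thin set $U\subset\Gamma$, some member $\mathcal E$ satisfies*
$$
\int_{\mathbb T^4\setminus\mathcal E}|F_U|^4\le C_\gamma.
$$

*Proof.* Constants in this proof may depend on $\gamma$. Assume $U\ne\varnothing$, and put $p_i=\sqrt\gamma\,2^{-15i}$. Let $I\ge2$ be the largest integer with $\tau\le p_I^6$, or let $I=1$ if there is none. Then $2^{-I}\le C\tau^{1/90}$ and $2^{90I}\le Ck$.

*Construction.* We maintain sets $U_1\subset\dots\subset U_I=U$, of which all but $U_I$ are initially empty. We also maintain samples $Z_i\subset U_i$ with
$$
\|F_{Z_i}-2^{-i}F_{U_i}\|_6^2+\frac{2^i|Z_i|}k\le\frac{6|U_i|}k.\tag{3.1}
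$$
Points are added to these sets and never removed.

To maintain (3.1), note that the second derivative of $v\mapsto\|g+vh\|_6^2$ is at most $10\|h\|_6^2$. When a point enters $U_i$, placing it in $Z_i$ with probability $2^{-i}$ therefore increases the left side of (3.1) by at most $6/k$ in expectation. Make a choice that achieves this bound. The initial set $Z_I$ is built in the same way.

At any time, define
$$
\mathcal E=\bigcup_{i\le I}\{|F_{Z_i}|>2^i\gamma^{-1/2}\},\qquad\rho=1-1_{\mathcal E}.
$$
Since $\|F_{Z_i}\|_2\le1$, we have $|\mathcal E|\le\gamma$. By (3.1),
$$
\|\rho F_{U_i}\|_6\le\gamma^{-1/2}4^{i+1}\le1/p_i.\tag{3.2}
$$

Suppose that, for some $i\ge2$ and $V,V'\in\{U_i,U_{i-1}\}$, at least $2^{-14i}k$ points $x\in U_i\setminus U_{i-1}$ satisfy
$$
|(\rho F_V|F_{V'}|^2)^\wedge(x)|\ge5k^{-1/2}.
$$
Add these points to $U_{i-1}$, and update $Z_{i-1}$ and $\rho$. Call this a step of level $i$. There are at most $2^{14i}$ such steps, so the process terminates.

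*The fourth moment.* Use the identity
$$
|a|^4-|b|^4=(|a|^2+|b|^2)\operatorname{Re}\big((a+b)\overline{(a-b)}\big).
$$
At termination it gives
$$
\begin{aligned}
\int\rho\big(|F_{U_i}|^4-|F_{U_{i-1}}|^4\big)
&\le k^{-1/2}\sum_{V,V'}\ \sum_{x\in U_i\setminus U_{i-1}}|(\rho F_V|F_{V'}|^2)^\wedge(x)|\\
&\le\frac{20|U_i\setminus U_{i-1}|}k+C2^{-7i}4^{3i}.
\end{aligned}
$$
The last term bounds the contribution of the large coefficients, by Cauchy–Schwarz, Parseval and (3.2). Sum over $i$ and use (3.2) for $U_1$. We obtain $\int\rho|F_U|^4\le C$.

*Counting the outcomes.* We describe a record from which $\mathcal E$ can be reconstructed. The reader of the record maintains the sets $Z_i$, and hence $\rho$, together with ordered lists $\mathcal L_i\supset U_i$. Initially $\mathcal L_I=\Gamma$ and the other lists are empty. We record the positions of $Z_I$ in $\mathcal L_I$, and the sequence of levels of the steps.

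At a step of level $i$, apply Lemma 3.2 to $U_i$, with $p=p_i$ and $(V_1,V_2,V_3)=(V,V',V')$. Record the positions of $S_0,\dots,S_3$ in $\mathcal L_i$. The reader computes $Y$ and appends $Y\cup S_0\cup\dots\cup S_3$ to $\mathcal L_{i-1}$ in lexicographic order. This list now contains the enlarged $U_{i-1}$. Record the positions in it of the new points of $Z_{i-1}$.

For $i<I$, the list $\mathcal L_i$ never has more than
$$
C2^{14(i+1)}p_{i+1}^{-6}k\le C2^{104i}k
$$
entries. The total number of positions recorded from any $\mathcal L_i$ is at most
$$
6\cdot2^{-i}k+C2^{14i}p_ik\le C2^{-i}k.
$$
Tag each position by its role and by the ordinal number of its step among the steps of that level. There are at most $C2^{14i}$ tags.

A set of size $M$ has at most $\exp(Cq\log(2+M/q))$ subsets of size at most $q$. The logarithm of the number of choices for all tagged positions is therefore at most
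$$
Ck\sum_{i\le I}i2^{-i}+C2^{-I}k\log(2+n/k).
$$
The sequence of levels has at most $\exp(C2^{15I})\le e^{Ck}$ possibilities. This proves the lemma. ∎

Thin sets arise when a diffuse set is restricted to a random progression of rank four.

**Lemma 3.4.** *Let $N$ be prime and let $T$ be $(\tau,m)$-diffuse. Let $\Gamma=\{1,\dots,\nu\}^4$, where $\nu\ge7$ and $n=\nu^4\le N$. Assume that $k=nt/N\ge1/\tau$. Choose $(x_0,d)\in\mathbb Z_N\times\mathbb Z_N^4$ uniformly, and put*
$$
\phi(j)=x_0+j\cdot d,\qquad U=\{j\in\Gamma:\phi(j)\in T\}.
$$
*There is a subset $U'\subset U$, which is $(10k,\tau^{1/3})$-thin whenever $|U|\le10k$, such that*
$$
\mathbb E|U\setminus U'|\le C(k/m+\tau^{1/3})k.
$$

*Proof.* The values of $\phi$ at up to four affinely independent points of $\Gamma$ are independent and uniform. Indeed, a nonzero minor of their difference matrix has modulus at most $6\nu^3<N$.

We claim that $\Gamma$ has $O(n^2)$ collinear and $O(n^3)$ coplanar ordered quadruples. Fix the first point, and consider a $3\times4$ difference matrix of rank $q\in\{1,2\}$. Its columns span a line or plane in $\mathbb R^3$, with a primitive direction or normal vector $a\in\mathbb Z^3$. The integer points of that subspace form a lattice of covolume $|a|$. This lattice contains $q$ independent vectors of length $O(\nu)$, so it has $O(\nu^q/|a|)$ vectors of such length. The number of matrices is thus at most $C\sum_{a\ne0}(\nu^q/|a|)^4\le Cn^q$, proving the claim.

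Call an ordered pair of distinct points $j,j'\in U$ *bad* if $R_U^\pm(j\pm j')>2\tau^{1/3}k$ for some sign. Deleting the first point of every bad pair gives a set $U'$ with the required thinness. It remains to count bad pairs for a fixed sign.

By diffuseness, the expected number of pairs with $R_T^\pm(\phi(j)\pm\phi(j'))\ge\tau t$ is at most $k^2/m$. For the other pairs, condition on $\phi(j),\phi(j')\in T$. Let $T^*$ be the set of first terms in the representations of $\phi(j)\pm\phi(j')$ by elements of $T$. Then
$$
|T^*|<\tau t,\qquad R_U^\pm(j\pm j')\le\#\{i\in\Gamma:\phi(i)\in T^*\}.
$$
Let $u_{jj'}$ count the points of $\Gamma$ collinear with $j,j'$, and let $v_{jj'}$ count the ordered pairs coplanar with them. The points off the line contribute a random variable with mean at most $\tau k$ and variance at most $(\tau t/N)v_{jj'}$. The points on the line contribute at most $u_{jj'}$. By the second moment bound, the expected number of these bad pairs is at most
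$$
\frac{2(t/N)^2}{(\tau^{1/3}k)^2}\sum_{j\ne j'}\Big(u_{jj'}^2+\frac{\tau t}Nv_{jj'}\Big)\le C\frac{k^2+\tau k^3}{\tau^{2/3}k^2}\le C\tau^{1/3}k.\qquad∎
$$

**Lemma 3.5.** *There is an absolute constant $C_1$ with the following property. Let $N$ be prime, let $\Delta(T,\Omega)\ge\delta$, and let $T$ be $(\tau,m)$-diffuse, where $\tau\le\delta^{C_1}$ and $m\ge\delta^{-C_1}L$. Then $\Omega$ can be localized with slack $1$ at cost*
$$
\lesssim L\big(1+\tau^{1/270}\log(2N/t)\big)\log(2N/\omega).
$$

*Proof.* By (2.1) and diffuseness,
$$
\delta^4t^3/L\le\mathsf E(T)\le\tau t^3+t^3/m,
$$
so $\tau L\ge\delta^4/2$. Now trim the pair.

Let $n=\nu^4$ be the least fourth power with $n\ge C_0\delta^{-6}\omega$. We will choose $C_0$ large and then $C_1$ large. If $n>N$, take $B=\mathbb Z_N$. Otherwise use the notation of Lemma 3.4, noting that $1/\tau\le k\le16C_0\delta^{-6}L$.

*One round.* Let $q:\mathbb Z_N\to[0,1/n]$ be known, with $\sum q\le1$. We will guess $\beta:\mathbb Z_N\to[0,1]$ such that
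$$
\sum_\xi q(\xi)\beta(\xi)\le0.1,\qquad\frac1{|\Omega|}\sum_{\xi\in\Omega}\beta(\xi)\ge0.9,\tag{3.3}
$$
at cost $Ck(1+\tau^{1/270}\log(2N/t))$.

Draw $x_0$ and $d$ uniformly. Put $Q=[0,1/(24\nu)]^4$ and
$$
h_q(\theta)=|Q|^{-1}\sum_\xi q(\xi)1_Q(\theta+\xi d/N).
$$
Define $h_\Omega$ in the same way from the uniform probability on $\Omega$. For $\xi\ne\xi'$, the point $(\xi-\xi')d/N$ lies in a given translate of $Q$ with probability at most $(1/(24\nu)+1/N)^4\le16|Q|$. Expanding the squares gives
$$
\mathbb E\|h_q\|_2^2\le16+Cn\sum q^2\le C,\qquad\mathbb E\|h_\Omega\|_2^2\le C\delta^{-2}n/\omega.
$$

For $\xi\in\Omega$ and $z\in Q$, consider
$$
e(-x_0\xi/N)F_U(z-\xi d/N)=k^{-1/2}\sum_{j\in\Gamma}1_T(\phi(j))\,e(-\phi(j)\xi/N)\,e(j\cdot z).
$$
The summands are pairwise independent, so the variance is at most $1$. Since $\operatorname{Re}e(j\cdot z)\ge1/2$, (2.3) shows that the mean has modulus at least $3\lambda$, where
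$$
\lambda=\frac\delta{12}\sqrt{n/\omega}.
$$
Chebyshev's inequality gives $\mathbb E\int_{\{|F_U|<2\lambda\}}h_\Omega\le\lambda^{-2}$.

Apply Markov's inequality five times, using Lemma 3.4 with $C_1$ large. With probability at least $1/2$,
$$
|U|\le10k,\quad|U\setminus U'|\le\frac k{\lambda^2},\quad\|h_q\|_2\le C,\quad\|h_\Omega\|_2\le\frac{C\lambda}{\delta^2},\quad\int_{\{|F_U|<2\lambda\}}h_\Omega\le\frac{10}{\lambda^2}.
$$
Guess the set $\mathcal E$ supplied by Lemma 3.3 for $U'$. Choose the absolute constant $\gamma$ so small that $\int_{\mathcal E}h_q\le C\sqrt\gamma\le0.1$.

Since $\|F_U-F_{U'}\|_2\le1/\lambda$, the set $\{|F_U|\ge2\lambda\}\setminus\mathcal E$ has measure at most $C\lambda^{-4}$. Therefore
$$
\int_{\mathbb T^4\setminus\mathcal E}h_\Omega\le10\lambda^{-2}+C\delta^{-2}\lambda^{-1}\le0.1
$$
for large $C_0$. The function $\beta(\xi)=|Q|^{-1}|\{z\in Q:z-\xi d/N\in\mathcal E\}|$ satisfies (3.3), at the stated cost.

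*Iteration.* Start with the uniform probability $\pi$ on $\mathbb Z_N$. Put $B=\{\pi>1/n\}$, so that $|B|\le n\lesssim\omega$. If $|B\cap\Omega|\ge|\Omega|/4$, we are done. Otherwise apply (3.3) with $q=\pi1_{B^c}$, multiply $\pi$ by $\exp(\beta1_{B^c})$, and renormalize.

The normalizing sum is at most $1.2$. The average of $\log\pi$ over $\Omega$ thus increases by at least $0.9-0.25-\log1.2>0.4$. This average starts at $-\log N$ and never exceeds $-\log|\Omega|$. The process therefore stops after $\lesssim\log(2N/\omega)$ rounds. Guessing the stopping time is within the stated cost. ∎

A general set becomes diffuse after the removal of a part that is easy to describe.

**Lemma 3.6.** *Let $|T|\le t$. We can guess a set $A$ for which $T\setminus A$ is $(\tau,m)$-diffuse, with either of the following guarantees.*

*(a) $|A|\le4t/\tau$, at cost $Cm\log(2+N/(\tau m))+C\tau^{-3}\log^2N$.*

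*(b) $|A|\le2m\exp(C\tau^{-2}\log(2t))$, at cost $Cm\log(N/\tau)+C\tau^{-3}\log(2t)\log N$.*

*Proof.* We remove points in stages. Suppose that the current set $T'$ fails to be diffuse for some sign. Put $\psi=R_{T'}^\pm/t$, and choose $D$ with
$$
\{\psi\ge\tau\}\subset D\subset\{\psi\ge\tau/2\}.
$$
The number $P$ of pairs in $T'$ with $x\pm x'\in D$ satisfies $P\ge\max(t^2/m,\tau t|D|/2)$. While at least $P/2$ such pairs remain, some translate of $D$ contains at least $P/(2t)$ remaining points. Remove those points and add the translate to $A$.

Each translate removes at least $\max(t/(2m),\tau|D|/4)$ points. Over all stages there are thus at most $2m$ translates, of total size at most $4t/\tau$. A point belongs to at most $2|D|$ of the pairs, so each stage removes at least $P/(4|D|)\ge\tau t/8$ points. Hence there are at most $8/\tau$ stages. The set of pairs (stage, translation) costs $Cm\log(2+N/(\tau m))$. It remains to describe the sets $D$.

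We have
$$
\psi(h)=\frac1N\sum_\xi g(\xi)e(h\xi/N),\qquad|g|=N|\widehat{1_{T'}}|^2/t.
$$
Here $|g|\le t$, and the mean of $|g|$ is at most $1$. Thus $\psi/2$ is a convex combination of characters multiplied by $\pm1$ or $\pm i$. By Hoeffding's inequality, twice an average of $C\tau^{-2}\log N$ of them approximates $\psi$ uniformly within $\tau/4$. Thresholding its real part at $3\tau/4$ gives an admissible $D$, at cost $C\tau^{-2}\log^2N$. This proves (a).

For (b) we use Chang's argument [5]. Let $\Lambda\subset D$ be a maximal dissociated set, meaning that it has no nontrivial relation with coefficients in $\{-1,0,1\}$. Rudin's inequality [14] bounds the normalized $L^q$ norm of $\sum_{h\in\Lambda}e(h\xi/N)$ by $C\sqrt{q|\Lambda|}$ for $q\ge2$. Hence
$$
\tau|\Lambda|/2\le\sum_{h\in\Lambda}\psi(h)\le Ct^{1/q}\sqrt{q|\Lambda|}.
$$
Taking $q=2+\log t$ gives $|\Lambda|\le C\tau^{-2}\log(2t)$. Guess $\Lambda$, and in forming $A$ replace $D$ by the $\{-1,0,1\}$-span of $\Lambda$, which contains $D$. ∎

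The term $\log^2N$ in (a) is too expensive when $L$ is small. For that range we use two published theorems about finite nonempty subsets of abelian groups.

* **Reiher–Schoen [11, Theorem 1.2].** If $M\ge1$ and $\mathsf E(S)\ge|S|^3/M$, there is $X\subset S$ with $|X|\ge|S|/(2\sqrt M)$ and $|X-X|\le CM^4|X|$.
* **Sanders [13, Theorem 1.1].** If $|X-X|\le M|X|$, then $2X-2X$ contains a proper coset progression of dimension at most $C\log^6(2M)$ and size at least $\exp(-C\log^7(2M))|X|$.

A coset progression is the sum of a subgroup and a generalized arithmetic progression. We also use two standard facts from [14]. The Plünnecke–Ruzsa inequality says that $|X-X|\le M|X|$ implies $|aX-bX|\le M^{a+b}|X|$. Ruzsa's covering lemma covers $X$ by at most $|X+P|/|P|$ translates of $P-P$.

**Lemma 3.7.** *Let $N$ be prime, let $\Delta(T,\Omega)\ge\delta$, and put $L_*=\log(3+L)$. At cost $\lesssim L\log N$, the set $T$ can be localized with a slack $a$ satisfying $\log(2a)\lesssim L_*^C$.*

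*Proof.* Trim with the roles of the two sets exchanged. Then $|T|\ge\delta^2t/4$ and $|\widehat{1_\Omega}|\ge\frac\delta2\sqrt{\omega/t}$ on $T$.

*Step 1: division into cells.* By (2.4) and (2.1), every subset containing at least half of $T$ has energy at least $t^3/M$, for a known $M$ with $2\le M\lesssim L$. Repeated use of the Reiher–Schoen theorem gives $O(\sqrt M)$ disjoint sets $X\subset T$ with $|X-X|\le CM^4|X|$. Their union $T_0$ contains at least half of $T$.

For each $X$, take the progression $P\subset2X-2X$ given by Sanders's theorem. Let $D$ be the union of the sets $2P-2P$. The Plünnecke–Ruzsa inequality gives $|D|\le M^Ct$. Ruzsa's covering lemma partitions $T_0$ into at most
$$
\Theta=\exp(C\log^7(2M))
$$
cells $Y$, each with $Y-Y\subset D$.

Since $\mathbb Z_N$ has only two subgroups, a coset progression of dimension $q$ costs $C(q+1)\log N$. Thus $D$ can be guessed at cost $C\sqrt M\log^6(2M)\log N\lesssim L\log N$. It remains to guess a small set that meets many cells.

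*Step 2: a smaller pair.* Put $\Theta'=\delta^{-C_2}(1+L)\Theta$, with $C_2$ to be chosen large. If $t\le\Theta'$, apply Step 3 directly to $(T,\Omega)$, which already proves the lemma. Otherwise put
$$
H=\lceil t/\Theta'\rceil,\qquad t_1=t/H,\qquad\omega_1=H\omega.
$$
Then $\Theta'/2\le t_1\le\Theta'$, $\omega_1\le N$ and $t_1\omega_1/N=L$.

Choose $u,v\in\mathbb Z_N$ independently and uniformly. Let $W$ consist of the $x$ for which the least nonnegative residue of $ux+v$ is at most $N/(6H)$. The events $x\in W$ are pairwise independent, with a common probability $\kappa\in[1/(6H),1/(3H)]$. Put $\mu=\sum_{0\le j<H}1_{\Omega+ju}$. Then
$$
\mathbb E\sum_Y\big||Y\cap W|-\kappa|Y|\big|\le\sqrt{\Theta t_1},\qquad\mathbb E\sum_\xi\mu(\xi)(\mu(\xi)-1)\le\frac{\omega_1^2}N=\frac{\omega_1L}{t_1}.
$$
With $\eta=5\delta^{C_2/2}$, we can therefore fix $u,v$ such that
$$
\sum_Y\big||Y\cap W|-\kappa|Y|\big|\le\eta t_1,\qquad\sum_{\mu(\xi)\ge2}\mu(\xi)^2\le\eta^2\omega_1.\tag{3.4}
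$$

Let $T_1=T_0\cap W$ and $\Omega_1=\operatorname{supp}\mu$. For large $C_2$ we have $\delta^2t_1/100\le|T_1|\le t_1$. The function $w=\sum_{0\le j<H}e(-jv/N)1_{\Omega+ju}$ satisfies
$$
|\widehat w(x)|=|\widehat{1_\Omega}(x)|\,\Big|\sum_{0\le j<H}e(-j(ux+v)/N)\Big|\ge\frac\delta4\sqrt{\omega_1/t_1}\qquad(x\in T_1).
$$
Deleting the values of $w$ where $\mu\ge2$ changes $\sum_{T_1}|\widehat w|$ by at most $\eta\sqrt{t_1\omega_1}$, and leaves a function bounded by $1_{\Omega_1}$. By (2.2), $\Delta(T_1,\Omega_1)\ge c\delta^3$ with respect to the parameters $t_1,\omega_1$.

*Step 3: localizing the smaller pair.* Both $\log(2t_1)$ and $\log(2N/\omega_1)=\log(2t_1/L)$ are $\lesssim L_*^7$. Apply Lemma 3.6(b) to $T_1$ with
$$
m=\delta^{-C}L,\qquad\tau=\delta^CL_*^{-1890},
$$
where $C$ is large enough for Lemma 3.5. The cost is $\lesssim L\log N$, since every fixed power of $L_*$ is $\lesssim L$. By subadditivity, one of $T_1\cap A$ and $T_1\setminus A$ retains half of the correlation with $\Omega_1$.

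In the first case, put $A_1=A$. In the second case, Lemma 3.5 localizes $\Omega_1$ with slack $1$ at cost $\lesssim L\log N$, because $\tau^{1/270}\le L_*^{-7}$. Lemma 3.1, with the roles exchanged, then localizes $T_1$ in a set $A_1$ with slack $1$, again at cost $\lesssim L\log N$.

In either case (2.1) gives
$$
\log|A_1|\lesssim L_*^C,\qquad|A_1\cap T_1|\ge\delta^{C_3}t_1.
$$
The exponent $C_3$ does not depend on $C_2$, since the correlation retained in Lemmas 3.1 and 3.5 depends only on the initial correlation. Choose $C_2$ so that $\eta\le\delta^{C_3}/2$. By (3.4), the cells meeting $A_1$ have total size $\gtrsim t$. They all lie in $A_1+D$, which has size at most $|A_1|M^Ct$. ∎

## 4. Main entropy theorem

**Theorem 4.1.** *Let $1\le r,s\le\sqrt N$ and $K=rs/\sqrt N\ge1$. For every $0<\epsilon<1$,*
$$
\log N_\epsilon(J(r,s))\le C\epsilon^{-C}K^2\log\frac{eN}{K^2}.
$$
*If $K\ge4$ and $\epsilon<1/2$, then also*
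$$
\log N_\epsilon(J(r,s))\ge cK^2\log\frac{eN}{K^2}.
$$

*Proof.* The first three steps establish the upper bound.

**Step 1. If $\Delta(T,\Omega)\ge\delta$, then $\Omega$ can be localized with slack $1$ at cost $\lesssim L\ell$.**

We first reduce to prime moduli. Choose a prime $p\in[N,2N]$. Represent $x,\xi$ in $\{0,\dots,N-1\}$, and write $p\xi/N=\xi^*+\eta_\xi$, with $\xi^*\in\mathbb Z$ and $0\le\eta_\xi<1$. The map $\xi\mapsto\xi^*$ is injective, and
$$
e(-x\xi/N)=e(-x\xi^*/p)\sum_{j\ge0}\frac{(-2\pi i)^j}{j!}(x/p)^j\eta_\xi^j.
$$
The factors $(x/p)^j$ and $\eta_\xi^j$ lie in $[0,1]$. This expansion and its reverse show that $\Delta$ changes by at most a factor $\sqrt2\,e^{2\pi}$ when any pair is transferred to $\mathbb Z_p$. The quantities $L$ and $\ell$ also change by bounded factors. We may therefore assume that $N$ is prime.

Suppose that $L\le(\log eN)^{812}$. Apply Lemma 3.7 to $T$ and then to $\Omega$, and finish with Lemma 3.1. The cost is $\lesssim L\log N+LL_*^C\lesssim L\ell$.

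Now suppose that $L>(\log eN)^{812}$. Take
$$
m=\delta^{-C}L,\qquad\tau=\delta^C\ell^{-270},
$$
with $C$ large. Since $\log(2N/t)$ and $\log(2N/\omega)$ are at most $\ell$, and $\tau^{-3}\log^2N\lesssim L$, each use of Lemma 3.5 or Lemma 3.6(a) costs $\lesssim L\ell$. Guess $A$ and $B$ by Lemma 3.6(a), so that $T\setminus A$ and $\Omega\setminus B$ are diffuse. By subadditivity, one of three cases holds.

* If $\Delta(T\setminus A,\Omega)\ge\delta/3$, apply Lemma 3.5.
* If $\Delta(T,\Omega\setminus B)\ge\delta/3$, use Lemma 3.5 to localize $T$ with slack $1$. Then apply Lemma 3.1 with $b=N/\omega$.
* If $\Delta(T\cap A,\Omega\cap B)\ge\delta/3$, apply Lemma 3.1, at cost $\lesssim L\log^2(8/\tau)\lesssim L\ell$.

**Step 2. If $\|f\|_2\le1$ and $|\operatorname{supp}f|\le t$, then at cost $C\epsilon^{-C}L\ell$ we can guess $z$ with $\|\widehat f-z\|_{(\omega)}\le\epsilon$.** Here
$$
\|g\|_{(\omega)}=\max_{|\Omega|\le\omega}\|g1_\Omega\|_2.
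$$

Put $t_i=2^{-i}t$ and $\omega_j=2^{-j}\omega$, for those $i,j\ge0$ for which these numbers are at least $1$. Order the coordinates of $f$ by decreasing modulus, and let $f_i$ consist of those with rank in $(t_i/2,t_i]$. Then $f=\sum f_i$ and $|f_i|\le\sqrt{2/t_i}$. Put
$$
\delta_{ij}=\frac{c\epsilon}{(i+1)^2(j+1)^2},\qquad\Omega_{ij}=\{|\widehat{f_i}|\ge\delta_{ij}\omega_j^{-1/2}\}.
$$
By Parseval, $|\Omega_{ij}|\le\delta_{ij}^{-2}\omega_j$.

For each $i$ we build a set $B_i$, initially empty. Suppose that some $\Omega\subset\Omega_{ij}\setminus B_i$ satisfies
$$
|\Omega|\le\omega_j,\qquad\sum_\Omega|\widehat{f_i}|\ge\delta_{ij}\sqrt{\omega_j}.
$$
Then (2.2) gives $\Delta(\operatorname{supp}f_i,\Omega)\ge\delta_{ij}/32$, with parameters $t_i,\omega_j$. By Step 1 and (2.1), we can guess a set of size at most $\delta_{ij}^{-C}\omega_j$ containing at least $\delta_{ij}^C\omega_j$ points of $\Omega$. Add it to $B_i$.

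For a given $(i,j)$, this happens at most $\delta_{ij}^{-C}$ times. It never happens unless $2^{-i-j}L\ge(\delta_{ij}/32)^2$. Including the guesses of the numbers of repetitions, the total cost is at most
$$
\sum_{i,j}\delta_{ij}^{-C}2^{-i-j}L(\ell+i+j)\le C\epsilon^{-C}L\ell.
$$

At the end, $|B_i|\le\delta_{i0}^{-C}\omega$. The sum of $|\widehat{f_i}|$ over any set of at most $\omega_j$ points outside $B_i$ is at most $2\delta_{ij}\sqrt{\omega_j}$. Decompose a unit test vector supported on at most $\omega$ points by rank, as we did for $f$. This gives
$$
\|\widehat{f_i}1_{B_i^c}\|_{(\omega)}\le2\sqrt2\sum_j\delta_{ij}\le5\delta_{i0}.
$$

It remains to approximate $\widehat{f_i}1_{B_i}$ within $\delta_{i0}$ in this norm. If $2^{-i}L\le\delta_{i0}^2$, zero suffices, because $\|\widehat{f_i}\|_\infty\le\sqrt{t_i/N}$. Otherwise use $\|f_i\|_1\le\sqrt{t_i}$. The vector $\widehat{f_i}1_{B_i}$ lies in the convex hull of the $4N$ known vectors
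$$
2\zeta\sqrt{t_i/N}\;e(-x\,\cdot/N)\,1_{B_i},\qquad x\in\mathbb Z_N,\quad\zeta^4=1.
$$
A random average of $M$ of them, drawn with the convex weights, has mean square error at most $4t_i|B_i|/(NM)$. Thus $M=\lceil\delta_{i0}^{-C}2^{-i}L\rceil$ terms suffice, at cost
$$
\log\binom{4N+M}M\le\delta_{i0}^{-C}2^{-i}L(\ell+i).
$$
These costs also sum to at most $C\epsilon^{-C}L\ell$. The sum $z$ of the approximants has error at most $6\sum_i\delta_{i0}\le\epsilon$.

**Step 3. The upper bound.**

Keeping the $q$ largest coordinates of a vector $g$ leaves an $\ell^2$ error of at most $\|g\|_1/\sqrt q$; see [10, Lemma 3.2]. Put $\eta=\epsilon/10$ and
$$
t=\min\{N,\lceil s^2/\eta^2\rceil\},\qquad\omega=\min\{N,\lceil r^2/\eta^2\rceil\}.
$$
Then $K^2\le L\le4\eta^{-4}K^2$. By truncation and Step 2, there is a single random vector $z$ such that, for every $f\in J(r,s)$,
$$
\mathbb P\big(\|\widehat f-z\|_{(\omega)}\le2\eta\big)\ge\exp\Big(-C\epsilon^{-C}K^2\log\frac{eN}{K^2}\Big).
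$$
If this event occurs for both $f$ and $g$, then $\|\widehat f-\widehat g\|_1\le2r$ and truncation give
$$
\|f-g\|_2\le\|\widehat f-\widehat g\|_{(\omega)}+2\eta\le6\eta<\epsilon.
$$
The events belonging to an $\epsilon$-separated family are therefore disjoint. This bounds the size of every such family, and a maximal one is an $\epsilon$-net.

**Step 4. The lower bound.**

The Fourier transform is an isometry from $J(r,s)$ onto $J(s,r)$, so assume $r\le s$. Put
$$
w=\Big\lceil\frac{3N}{2s^2}\Big\rceil\le\frac{5N}{2s^2},\qquad n=\Big\lfloor\frac N{2w}\Big\rfloor,\qquad k=\Big\lfloor\frac{K^2}{10}\Big\rfloor.
$$
Since $s\ge K\ge4$, we have $k\ge K^2/20$ and $n\ge s^2/10$. Hence $n/k\ge N/r^2\ge\sqrt{N/K^2}$.

Let $\varphi$ be the Fejér kernel with $\widehat\varphi(\xi)=(1-|\xi|/w)_+$. It is nonnegative, and
$$
\sum_x\varphi(x)=\sqrt N,\qquad\|\widehat\varphi\|_1=w,\qquad\|\varphi\|_2^2\ge2w/3.
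$$
For $a\in\mathbb C^n$ define
$$
P_a(x)=\sum_{0\le j<n}a_je(2wjx/N),\qquad f_a=\varphi P_a/\|\varphi\|_2.
$$
The translates of $\widehat\varphi$ by $2wj$ have disjoint supports. Thus $a\mapsto f_a$ is an isometry, and $\sum_x\varphi|P_a|^2=\sqrt N\|a\|_2^2$. If $a$ is a unit vector with $k$ nonzero coordinates, Cauchy–Schwarz gives
$$
\|\widehat{f_a}\|_1\le\sqrt{3kw/2}\le r,\qquad\|f_a\|_1\le\sqrt N/\|\varphi\|_2\le s.
$$
By [10, Lemma 3.4], there is a $1$-separated family of at least $\exp(ck\log(en/k))$ such vectors. Their images lie in $J(r,s)$, which proves the lower bound. ∎

## 5. Near-extremizers via metric entropy

Theorem 4.1 also counts signals for which only the product of the two ratios is restricted. For $1\le K\le\sqrt N$, let
$$
\mathcal U(K)=\{f:\ \|f\|_2=1,\ FR(f)\,FR(\widehat f)\le K\sqrt N\}.
$$

**Theorem 5.1.** *For $0<\epsilon<1/2$,*
$$
cK^2\log\frac{eN}{K^2}\le\log N_\epsilon(\mathcal U(K))\le C\epsilon^{-C}K^2\log\frac{eN}{K^2}.
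$$

*Proof.* Split according to whether $FR(f)\le K$ or $2^{i-1}K<FR(f)\le2^iK$. This covers $\mathcal U(K)$ by $J(K,\sqrt N)$ and the classes
$$
J\big(\min\{2^iK,\sqrt N\},\,2^{1-i}\sqrt N\big),\qquad i\ge1,\quad2^{i-1}K<\sqrt N.
$$
There are $O(\log(eN/K^2))$ classes, each with parameter between $K$ and $2K$. Apply Theorem 4.1 at scale $\epsilon/2$, and move the relevant centers into $\mathcal U(K)$.

For the lower bound, $\mathcal U(K)$ contains every unit signal with at most $\lfloor K^2\rfloor$ frequencies. Apply [10, Lemma 3.4]. ∎

For $f=1_A/\sqrt{|A|}$, the quantity $FR(f)FR(\widehat f)/\sqrt N$ is the Wiener norm $N^{-1/2}\|\widehat{1_A}\|_1$ of the set $A$. This gives a count of such sets with an error relative to their size.

**Corollary 5.2.** *For $1\le K\le\sqrt N$ and $0<\epsilon<1$, there is a family of at most $(eN/K^2)^{C\epsilon^{-C}K^2}$ subsets of $\mathbb Z_N$ such that every nonempty set $A$ of Wiener norm at most $K$ satisfies $|A\triangle A'|\le\epsilon|A|$ for some member $A'$.*

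*Proof.* Take a maximal $\sqrt{\epsilon/3}$-separated family among the normalized indicators of these sets. Theorem 5.1 bounds its size. Every $A$ then has a member $A'$ with
$$
\frac{|A\setminus A'|}{|A|}+\frac{|A'\setminus A|}{|A'|}\le\Big\|\frac{1_A}{\sqrt{|A|}}-\frac{1_{A'}}{\sqrt{|A'|}}\Big\|_2^2\le\frac\epsilon3.
$$
This implies $|A'|\le2|A|$, and hence $|A\triangle A'|\le\epsilon|A|$. ∎

## 6. Conclusion and future work

On a cyclic group, restricting both Fourier ratios replaces $r^2$ by $r^2s^2/N$ in the entropy formula of [10], including inside the logarithm. Three questions remain.

1. **The covering scale.** Our estimates match only for fixed $\epsilon$. The exponent in $\epsilon^{-C}$ is large, and we have not tried to optimize it.

2. **Other groups.** The upper bound fails on $\mathbb Z_2^n$. Is the correct formula for a general finite abelian group obtained by adding a term that counts its subgroups?

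3. **Structure.** The proof counts near-extremizers without describing them. Is every $f\in\mathcal U(K)$ within $\epsilon$ of a linear combination of $O_\epsilon(K^2)$ members of $\mathcal U(C)$?
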